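# Semantic Subspaces under Different Prompts: An Exact Information Identity for Text-Supervised Editing in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. [1] edit images along singular vectors of the Jacobian of the posterior mean predictor (PMP). They leave open how these semantic subspaces are related under different prompts. We answer this question for exact PMPs and any two image distributions with finite second moments.

Move the noisy image by the ridge-regularized edit that makes the original PMP imitate the PMP of the new prompt. Add a multiple of the squared length of this edit to a weighted squared distance between the two Jacobians. We prove that this sum, averaged over noisy images of the new prompt and integrated over log noise level, *equals* the Kullback–Leibler divergence between the distributions. Consequently, the integrated squared distance between the two semantic subspaces is at most linear in that divergence, with no dependence on dimension.

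The edit is essential: without it, a one-bit prompt can make the integrated distance arbitrarily large. We also compute the exact error of the best one-step edit under stochastic sampling. Finally, we show that the classifier gradient of any attribute, averaged over noisy images and noise levels, has at most a $4\tau$ fraction of its energy in singular directions below $\tau$.

## 1 Introduction

LOCO Edit [1] changes an image by adding one vector to its noisy version and then denoising. The vector comes from the leading singular subspace of the PMP Jacobian, called the semantic subspace. In the text-supervised variant, T-LOCO Edit, a new prompt is used only to find this vector. Sampling then continues under the original prompt.

This procedure presumes that the two prompts share editing directions, and that the change requested by the new prompt lies along them. The theory in [1] treats one mixture of mutually orthogonal low-rank Gaussians and does not compare prompts. Its Appendix A names the geometry of subspaces under different prompts, and the analysis of text-supervised editing, as open problems.

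At first order the comparison is understood: the squared difference of two PMPs integrates to a Kullback–Leibler (KL) divergence [2]. Subspaces depend on derivatives, however, and nearby functions can have very different derivatives. We show that this obstruction is real, and that editing removes it.

> ***The information in a prompt splits exactly into two parts: the size of the edit that imitates the prompt, and the disagreement between the Jacobians after that edit.***

**Contributions.** All results concern exact PMPs and distributions with finite second moments. They require no mixture model, manifold or smoothness assumption.

- **An exact identity (Theorem 1).** We prove the splitting above, integrated over noise levels and averaged over noisy images of the new prompt. It also holds for masked edits. A version for finite noise ranges applies even to mutually singular distributions.
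- **Shared subspaces (Corollary 1).** In the same averaged sense, a prompt carrying $K$ nats changes $O(K)$ directions of the semantic subspace. The linear dependence is optimal.
- **The error of one-step editing (Theorem 2).** For the stochastic sampler, the regularized KL error of the best single edit equals the part of the identity that remains at lower noise.
- **Attributes lie in the semantic subspace (Theorem 3).** For any attribute, at most a $4\tau$ fraction of the integrated classifier-gradient energy lies in singular directions below $\tau$. This is optimal up to the factor 4.
- **The edit is necessary (Theorem 4).** If both Jacobians are evaluated at the same point, no dimension-free bound in terms of KL exists. One does exist when the original PMP is uniformly Lipschitz.

Appendix B discusses earlier work.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $A$, the spectral projectors onto eigenvalues at most $a$ and at least $b$ are $\Pi_{\le a}(A)$ and $\Pi_{\ge b}(A)$. The orthogonal projector onto a subspace $V$ is $P_V$. Logarithms are natural.

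## 2 Preliminaries on Diffusion Models

**Noisy images.** Dividing $x_t=\sqrt{\alpha_t}x_0+\sqrt{1-\alpha_t}\,\epsilon$ by $\sqrt{\alpha_t}$ gives
$$y=x_0+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_d),\qquad \sigma^2=(1-\alpha_t)/\alpha_t .$$
Let $\mu$ be the law of $x_0$ under the original prompt, which may be empty. Let $\nu$ be its law under the edit prompt. Superscripts $o$ and $e$ refer to $\mu$ and $\nu$.

**Assumption 1.** The laws $\mu$ and $\nu$ on $\mathbb R^d$ have finite second moments.

This assumption is in force throughout. Write $p^i_\sigma$ for the density of $y$ and $\pi^i_{\sigma,y}$ for the posterior of $x_0$, where $i\in\{o,e\}$.

**PMP and Jacobian.** The PMP and its Jacobian are
$$f^i_\sigma(y)=\int x\,d\pi^i_{\sigma,y}(x)=y+\sigma^2\nabla\log p^i_\sigma(y),\qquad J^i_\sigma(y)=\sigma^{-2}\operatorname{Cov}(\pi^i_{\sigma,y})\succeq0 .$$
The singular vectors of $J^i_\sigma$ are therefore eigenvectors. The exact reverse SDE started from $y$ at level $\sigma$ outputs a sample of $\pi^i_{\sigma,y}$. We call it the *stochastic sampler*.

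**Guidance and information.** Put
$$g_\sigma=(f^e_\sigma-f^o_\sigma)/\sigma,\qquad K(\sigma)=\mathrm{KL}(p^e_\sigma\|p^o_\sigma).$$
Joint convexity of KL gives $K(\sigma)\le W_2^2(\mu,\nu)/(2\sigma^2)$. Data processing and lower semicontinuity give $K(\sigma)\uparrow\mathrm{KL}(\nu\|\mu)$ as $\sigma\downarrow0$. Verdú's identity [2] states that
$$\int_0^\infty \mathbb E_{p^e_\sigma}|g_\sigma|^2\,\frac{d\sigma}{\sigma}=\mathrm{KL}(\nu\|\mu).\tag{1}$$

## 3 Comparing Prompts through an Edit

### 3.1 The Prompt-Matching Edit

Fix $\lambda>0$. Define $v=v_\sigma(y)$ by
$$\boxed{\;f^o_\sigma(y+\sigma v)+\lambda\sigma v=f^e_\sigma(y).\;}\tag{2}$$
At the edited point, the original PMP reproduces the new prediction up to the residual $\lambda\sigma v$. Write $\tilde J=J^o_\sigma(y+\sigma v)$ and define the *Jacobian mismatch*
$$M_\sigma(y)=\big\|(\lambda I+\tilde J)^{-1/2}\,(J^e_\sigma(y)-\tilde J)\big\|_F^2 .$$

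**Lemma 1.** Equation (2) has a unique solution. It is smooth in $(\sigma,y)$ and satisfies
$$\sigma\nabla_yv=(\lambda I+\tilde J)^{-1}(J^e_\sigma(y)-\tilde J).\tag{3}$$
If $\mathrm{KL}(\nu\|\mu)<\infty$, it is the minimizer over $w\in\mathbb R^d$ of
$$\mathrm{KL}\big(\pi^e_{\sigma,y}\,\big\|\,\pi^o_{\sigma,y+\sigma w}\big)+\tfrac\lambda2|w|^2 .$$

So $v$ is the best regularized one-step edit for the stochastic sampler. Solving (2) is a strongly convex problem whose gradient requires one PMP evaluation. When $f^o_\sigma$ is affine, $v=(\lambda I+J^o_\sigma)^{-1}g_\sigma$. T-LOCO Edit applies a transposed Jacobian to the guidance, where (2) applies a regularized inverse.

### 3.2 Key Intuitions

Suppose an edit is held fixed while the noise decreases. Evidence against the edited model then accumulates at the rate of the squared guidance that the edit failed to reproduce.

Now reoptimize the edit continuously. Each new observation disturbs the match between the two PMPs, and the disturbance is the difference of their Jacobians. Reoptimization converts this disturbance into a nonnegative second-order term, which is $M_\sigma$. Because the edit is optimal, no uncontrolled higher derivative of either PMP survives.

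By (3), we also have $M_\sigma=\|(\lambda I+\tilde J)^{1/2}\sigma\nabla v\|_F^2$. Thus one quantity measures both the disagreement of the Jacobians and the variation of the edit between nearby images.

## 4 Justification of Shared Subspaces and One-Step Editing

Define the cost
$$\mathcal C_\sigma=\lambda(1+\lambda)|v_\sigma|^2+M_\sigma .$$

**Theorem 1.** Let $\lambda>0$ and $\rho=\sqrt{\lambda/(1+\lambda)}$.

- **All noise levels.** With both sides allowed to be infinite,
$$\int_0^\infty\mathbb E_{p^e_\sigma}\,\mathcal C_\sigma\;\frac{d\sigma}{\sigma}=\mathrm{KL}(\nu\|\mu).\tag{4}$$
- **A range of noise levels.** For $0<\sigma_1<\sigma_2<\infty$,
$$K(\sigma_1)-K(\rho\sigma_2)\le\int_{\sigma_1}^{\sigma_2}\mathbb E_{p^e_\sigma}\,\mathcal C_\sigma\;\frac{d\sigma}{\sigma}\le K(\rho\sigma_1)-K(\sigma_2).\tag{5}$$
- **Masked edits.** Fix a linear subspace $V$, such as the vectors supported in a mask. There is a unique $v\in V$ whose residual $r=(f^e_\sigma(y)-f^o_\sigma(y+\sigma v))/\sigma$ satisfies $P_Vr=\lambda v$. With $\tilde J$ evaluated at this edit, (4) and (5) hold for
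$$\mathcal C_\sigma=|r|^2+\lambda|v|^2+\big\|(\lambda I+P_V\tilde JP_V)^{-1/2}P_V(J^e_\sigma-\tilde J)\big\|_F^2 .\tag{6}$$

The choice $V=\{0\}$ recovers (1). If $\mu$ is the unconditional law and $\nu$ is the law given a random prompt $c$, then averaging (4) over $c$ gives the mutual information $I(x_0;c)$.

To compare subspaces without assuming a spectral gap, fix $0<a<b$ and put
$$\Delta_{a,b}(A,B)=\|\Pi_{\ge b}(A)\Pi_{\le a}(B)\|_F^2+\|\Pi_{\le a}(A)\Pi_{\ge b}(B)\|_F^2 .$$
This counts, by squared overlap, the directions that are strong for one matrix and weak for the other. If neither matrix has an eigenvalue in $(a,b)$, it equals $\|\Pi_{\ge b}(A)-\Pi_{\ge b}(B)\|_F^2$.

**Corollary 1.** For the edit (2), with all expectations under $p^e_\sigma$,
$$\int_0^\infty\mathbb E\,\Delta_{a,b}\big(J^o_\sigma(y+\sigma v),J^e_\sigma(y)\big)\frac{d\sigma}{\sigma}\le\frac{\lambda+b}{(b-a)^2}\,\mathrm{KL}(\nu\|\mu),\tag{7}$$
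$$\int_0^\infty\mathbb E\,\frac{|f^e_\sigma(y)-f^o_\sigma(y+\sigma v)|^2}{\sigma^2}\,\frac{d\sigma}{\sigma}\le\frac{\lambda}{1+\lambda}\,\mathrm{KL}(\nu\|\mu),\tag{8}$$
$$\int_0^\infty\mathbb E\,\|\sigma\nabla v\|_F^2\,\frac{d\sigma}{\sigma}\le\frac1\lambda\,\mathrm{KL}(\nu\|\mu).\tag{9}$$
For integrals over $[\sigma_1,\sigma_2]$, the divergence may be replaced by $K(\rho\sigma_1)-K(\sigma_2)$.

The next result holds at every individual noisy image and concerns the final output.

**Theorem 2.** Suppose $\mathrm{KL}(\nu\|\mu)<\infty$. Fix $\sigma$ and $y$, and let $(y_s)_{s\le\sigma}$ be the stochastic sampler of the edit prompt started at $y$. For every $\lambda>0$,
$$\min_w\Big\{\mathrm{KL}\big(\pi^e_{\sigma,y}\|\pi^o_{\sigma,y+\sigma w}\big)+\tfrac\lambda2|w|^2\Big\}=\mathbb E\int_0^\sigma\mathcal C_s(y_s)\,\frac{ds}{s}.$$
If $\nu$ is not supported on an affine hyperplane, then (2) is also uniquely solvable for $\lambda=0$, and
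$$\min_w\mathrm{KL}\big(\pi^e_{\sigma,y}\|\pi^o_{\sigma,y+\sigma w}\big)=\mathbb E\int_0^\sigma\big\|\tilde J_s^{-1/2}(J^e_s-\tilde J_s)\big\|_F^2(y_s)\,\frac{ds}{s}.\tag{10}$$

Finally, consider an attribute with likelihood $\ell:\mathbb R^d\to[0,1]$, not $\mu$-almost everywhere zero. Let $h_\sigma(y)=\int\ell\,d\pi^o_{\sigma,y}$ be its optimal classifier. For the prompt $\nu\propto\ell\mu$, we have $\sigma\nabla h_\sigma=h_\sigma g_\sigma$. The classifier gradient is thus the guidance weighted by the posterior probability of the attribute.

**Theorem 3.** For every such $\ell$ and every $0<\tau<1/2$,
$$\int_0^\infty\mathbb E_{p^o_\sigma}\big|\Pi_{\le\tau}(J^o_\sigma)\,\sigma\nabla h_\sigma\big|^2\frac{d\sigma}{\sigma}\le4\tau(1-\tau)\int_0^\infty\mathbb E_{p^o_\sigma}|\sigma\nabla h_\sigma|^2\frac{d\sigma}{\sigma}.$$

The proofs are in Appendix C. These results bear on text-supervised editing as follows.

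- **Shared subspaces.** By (7), the noise levels at which the expected number of changed directions exceeds $R$ have total logarithmic length $O(\mathrm{KL}(\nu\|\mu)/R)$. The constant depends only on $a,b,\lambda$. Neither the ambient dimension nor the rank enters.
- **Edits reproduce guidance.** When the divergence is finite, (1) and (8) show that the residual has at most a fraction $\lambda/(1+\lambda)$ of the guidance energy.
- **The limit of a single edit.** By (10), one edit can replace a prompt precisely to the extent that the matched Jacobians agree at lower noise.
- **One subspace for all attributes.** The projector in Theorem 3 does not depend on $\ell$. This explains why a subspace found without supervision can contain the directions that supervision would select.

## 5 Sharpness and Comparison without the Edit

### 5.1 Gaussian Examples

**A mean shift.** Take $\mu=\mathcal N(0,1)$ and $\nu=\mathcal N(m,1)$. Both Jacobians equal $1/(1+\sigma^2)$, so $M_\sigma=0$. By (4), inequality (8) is an equality for every $\lambda$.

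**A variance change.** Let $0<a<b<1$. Take $\mu=\mathcal N(0,I_R)$ and $\nu=\mathcal N(0,sI_R)$ with
$$s=e^2\,\frac{b(1-a)}{a(1-b)}.$$
The Jacobians are $I/(1+\sigma^2)$ and $sI/(s+\sigma^2)$. Hence $\Delta_{a,b}=R$ on an interval of $\log\sigma$ of length one. Since $\mathrm{KL}(\nu\|\mu)=R(s-1-\log s)/2$, the linear order of (7) is optimal.

**A linear attribute.** Take $\mu=\mathcal N(0,1)$ and, for the moment, $\ell(x)=x$. With $J=1/(1+\sigma^2)$, the energy element $|\sigma h_\sigma'|^2d\sigma/\sigma$ equals $|dJ|/2$. The fraction of energy with $J\le\tau$ is therefore exactly $\tau$.

The total energy is half the variance of $\ell$ (Appendix C.4), so both energies are continuous in $L^2(\mu)$. Truncating $\ell$ and rescaling it into $[0,1]$ shows that the constant in Theorem 3 cannot be less than $\tau$.

### 5.2 Comparison at the Same Point

It may seem more natural to compare $J^o_\sigma(y)$ with $J^e_\sigma(y)$. This works under a Lipschitz assumption and fails in general.

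**Theorem 4.**

- Suppose $J^o_\sigma(y)\preceq\Lambda I$ for all $\sigma,y$, where $\Lambda\ge1$. Then
$$\int_0^\infty\mathbb E_{p^e_\sigma}\|J^e_\sigma-J^o_\sigma\|_F^2\,\frac{d\sigma}{\sigma}\le(2\Lambda-1)\,\mathrm{KL}(\nu\|\mu).$$
- For all $0<a<b$ and $B<\infty$, there are a dimension $d$ and finitely supported laws with $\nu\le2\mu$, and hence $\mathrm{KL}(\nu\|\mu)\le\log2$, such that
$$\int_0^\infty\mathbb E_{p^e_\sigma}\,\Delta_{a,b}\big(J^o_\sigma(y),J^e_\sigma(y)\big)\,\frac{d\sigma}{\sigma}\ge B .$$

For the laws in the second statement, the edit reduces the integral from at least $B$ to at most $(\lambda+b)\log2/(b-a)^2$.

## 6 Conclusion

For exact PMPs, the semantic subspaces of two prompts are related through the edit that matches their predictions. After this edit, their integrated squared distance is controlled by the divergence between the prompts, in every dimension. The control comes from an identity that also determines the error of the best one-step edit and places most classifier-gradient energy in the leading singular directions.

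## Appendix A. Future Direction

Our results do not cover approximation errors of trained networks or extrapolated classifier-free guidance. Theorem 2 concerns the stochastic sampler, whereas [1] uses DDIM. We also analyze the edit (2), rather than the transposed-Jacobian direction of T-LOCO Edit.

Theorem 1 averages over noisy images of the new prompt. Its upper bounds transfer to noisy images of the original prompt on the set $\{p^e_\sigma\ge\kappa p^o_\sigma\}$, at the cost of a factor $1/\kappa$. They give little information about images that the new prompt makes extremely unlikely.

The example in Theorem 4 has very large dimension. The best dimension-dependent bound for comparison at the same point is not determined here.

## Appendix B. Discussion on Related Works

**Information and estimation.** Identity (1) is due to Verdú [2] and extends the I-MMSE relation [3]. Kong et al. [4] use such first-order formulas to measure information between prompts and images.

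The closest second-order result we know expresses entropy *relative to a Gaussian* through posterior covariances [5, 6]. It corresponds to (10) for Gaussian $\mu$, where $J^o_\sigma$ is constant in space and the point of comparison is irrelevant. To our knowledge, the identities for an arbitrary reference law are new. Theorem 4 shows why that extension needs a new point of comparison.

**Tools.** We use stochastic localization [7] in its diffusion-sampling form [8]. Matching means by an exponential tilt is classical information geometry [9], and it is used together with localization in [10]. The additional step here is to follow the optimal tilt through time and compute exactly what its reoptimization contributes.

**Subspaces in diffusion models.** Park et al. [11] study empirically how local bases depend on prompts. For a single smooth density on a smooth compact manifold, Kharitenko et al. [12] prove that the Jacobian at points of the manifold tends to the tangent projection. Wang et al. [13] discuss preservation of a linear data subspace under guidance. Moreira et al. [14] decompose guidance using the conditional expectation operator on functions. Theorem 3 instead concerns the local Jacobian in image space, without a subspace or manifold model.

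## Appendix C. Proofs in Sections 3–5

### C.1 Setup and Proof of Lemma 1

Put $t=\sigma^{-2}$ and $\theta=ty$. Define
$$\Phi^o_t(\theta)=\log\int e^{\langle\theta,x\rangle-t|x|^2/2}\,d\mu(x),$$
and define $\Phi^e_t$ in the same way using $\nu$. These functions are smooth for $t>0$ and convex in $\theta$. Their derivatives are
$$m^i:=\nabla\Phi^i=f^i_\sigma(y),\qquad A^i:=\nabla^2\Phi^i=\sigma^2J^i_\sigma(y).$$
Differentiation under the integral gives
$$\partial_t\Phi^i=-\tfrac12\big(\Delta\Phi^i+|\nabla\Phi^i|^2\big).\tag{11}$$

Completing the square gives $\Phi^i\le|\theta|^2/(2t)$, and Jensen's inequality gives an affine lower bound. Using convexity for the gradient, we obtain
$$|\Phi^i_t(\theta)|+|m^i_t(\theta)|^2\le C(1+|\theta|^2)\tag{12}$$
uniformly for $t$ in compact subsets of $(0,\infty)$.

Let $\theta_t=tx_0+B_t$, where $x_0\sim\nu$ and $B$ is an independent Brownian motion. Let $\mathcal F_t$ be its filtration. Then $\theta_t/t\sim p^e_\sigma$, and the conditional law of $x_0$ given $\mathcal F_t$ is $\pi^e_{\sigma,\theta_t/t}$. The innovation representation [8] is
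$$d\theta_t=m^e_t(\theta_t)\,dt+dW_t,$$
where $W$ is an $\mathcal F_t$-Brownian motion. This is the stochastic sampler in the present coordinates. Its space-time generator is
$$\mathcal L=\partial_t+\langle m^e,\nabla_\theta\rangle+\tfrac12\Delta_\theta .$$

For $z\in\mathbb R^d$, define
$$F(t,\theta,z)=\Phi^e_t(\theta)+\langle z,m^e_t(\theta)\rangle-\Phi^o_t(\theta+z)-\frac{\lambda|z|^2}{2t}.$$
The shift $\theta\mapsto\theta+z$ is the edit $y\mapsto y+\sigma v$ with $v=\sigma z$. At $z=0$,
$$L(t,\theta):=F(t,\theta,0)=\log\frac{p^e_\sigma(y)}{p^o_\sigma(y)}.$$

The function $F$ is strongly concave in $z$. On any subspace $V$ it therefore has a unique maximizer, characterized by
$$P_V\big(m^e(\theta)-m^o(\theta+z)\big)=\lambda z/t .$$
This is $P_Vr=\lambda v$, and for $V=\mathbb R^d$ it is (2). The implicit function theorem gives smoothness. Differentiating (2) in $y$ gives (3).

Finally, suppose $\mathrm{KL}(\nu\|\mu)<\infty$. Then $D=\mathrm{KL}(\pi^e_{\sigma,y}\|\pi^o_{\sigma,y})$ is finite, since $d\pi^e_{\sigma,y}/d\nu$ is bounded. The edited posterior is the tilt of $\pi^o_{\sigma,y}$ by $e^{\langle z,x\rangle}$. Hence, for $w=\sigma z$,
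$$\mathrm{KL}\big(\pi^e_{\sigma,y}\|\pi^o_{\sigma,y+\sigma w}\big)+\tfrac\lambda2|w|^2=D+L(t,\theta)-F(t,\theta,z).\tag{13}$$
This proves the last assertion. ∎

### C.2 Proofs of Theorem 1 and Corollary 1

We treat a general subspace $V$. For $V=\mathbb R^d$ we have $r=\lambda v$, so (6) reduces to the unmasked cost. Put
$$U(t,\theta)=\max_{z\in V}F(t,\theta,z).$$
Write $U_t$ and $L_t$ for the values along $\theta_t$.

**Step 1: the drift of $U$.** For fixed $z$, equation (11) gives
$$\mathcal L\big[\Phi^i_t(\theta+z)\big]=\tfrac12|m^e(\theta)|^2-\tfrac12|m^e(\theta)-m^i(\theta+z)|^2 .$$
Differentiating (11) gives $\mathcal Lm^e=0$. Therefore
$$\mathcal LF=\tfrac12|m^e(\theta)-m^o(\theta+z)|^2+\frac{\lambda|z|^2}{2t^2}.\tag{14}$$

Take all $z$-derivatives within $V$. At the maximizer, $F_z=0$. Consequently,
$$\partial_tU=F_t,\qquad \nabla_\theta U=F_\theta,\qquad \nabla^2_\theta U=F_{\theta\theta}+F_{\theta z}(-F_{zz})^{-1}F_{z\theta}.$$
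Here
$$F_{z\theta}=\sigma^2P_V(J^e_\sigma-\tilde J),\qquad -F_{zz}=\sigma^2(\lambda I+P_V\tilde JP_V)\ \text{ on }V.$$
Add half the trace of the extra Hessian term to (14). Since $m^e(\theta)-m^o(\theta+z)=\sigma r$ and $z=v/\sigma$, the result is
$$\mathcal LU=\frac{\mathcal C_\sigma}{2t}.\tag{15}$$

**Step 2: taking expectations.** Convexity of $\Phi^o$ gives
$$L\le U\le L+\frac{t}{2\lambda}|m^e-m^o|^2 .$$
By (12) and Assumption 1, $\sup|U_t|$ is integrable on every compact time interval in $(0,\infty)$.

Apply Itô's formula up to the exit of $\theta_t$ from a large ball, and let the radius grow. Dominated convergence applies to $U$, and monotone convergence applies to its nonnegative drift. With $t_j=\sigma_j^{-2}$ and $dt/(2t)=-d\sigma/\sigma$, we get
$$\mathbb EU_{t_1}-\mathbb EU_{t_2}=\int_{\sigma_1}^{\sigma_2}\mathbb E\,\mathcal C_\sigma\,\frac{d\sigma}{\sigma}.\tag{16}$$

**Step 3: the boundary terms.** Fix $(t,\theta)$ and $s>0$. Let $Q^i$ be the law of $\xi=sx+\sqrt s\,\epsilon$ when $x\sim\pi^i_{\sigma,y}$. Its density with respect to $\mathcal N(0,sI)$ is
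$$\exp\big(\Phi^i_{t+s}(\theta+\xi)-\Phi^i_t(\theta)\big).$$
Since $Q^e$ is the conditional law of $\theta_{t+s}-\theta_t$,
$$\mathbb E[L_{t+s}\mid\theta_t=\theta]-L(t,\theta)=\mathrm{KL}(Q^e\|Q^o).\tag{17}$$

Choose $s=t/\lambda$. Apply the variational inequality $\mathrm{KL}(Q^e\|Q^o)\ge\mathbb E_{Q^e}\psi-\log\mathbb E_{Q^o}e^\psi$ to $\psi(\xi)=\langle z,\xi\rangle/s$. This gives
$$\mathrm{KL}(Q^e\|Q^o)\ge\langle z,m^e\rangle-\Phi^o_t(\theta+z)+\Phi^o_t(\theta)-\frac{|z|^2}{2s}=F(t,\theta,z)-L(t,\theta).$$
Maximizing over $z$ yields
$$L_t\le U_t\le\mathbb E\big[L_{t(1+1/\lambda)}\mid\mathcal F_t\big].\tag{18}$$

Thus $K(\sigma)\le\mathbb EU_t\le K(\rho\sigma)$. Together with (16), this proves (5). Letting $\sigma_2\to\infty$ and $\sigma_1\to0$ proves (4). ∎

**Proof of Corollary 1.** Let $(\alpha_i,u_i)$ and $(\beta_j,w_j)$ be orthonormal eigensystems of $\tilde J$ and $J^e_\sigma$. Then
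$$M_\sigma=\sum_{i,j}\frac{(\beta_j-\alpha_i)^2}{\lambda+\alpha_i}\langle u_i,w_j\rangle^2 .$$
If $\alpha_i\le a$ and $\beta_j\ge b$, the coefficient is at least $(b-a)^2/(\lambda+b)$. The same holds if $\alpha_i\ge b$ and $\beta_j\le a$, because $(\alpha-a)^2/(\lambda+\alpha)$ increases for $\alpha>a$. Hence
$$M_\sigma\ge\frac{(b-a)^2}{\lambda+b}\,\Delta_{a,b}(\tilde J,J^e_\sigma).$$
The integrand of (8) is $\lambda^2|v|^2$, and (3) gives $M_\sigma\ge\lambda\|\sigma\nabla v\|_F^2$. All claims now follow from (4) and (5). ∎

### C.3 Proof of Theorem 2

Start the process at the given $(t,\theta)$, with $x_0\sim\pi^e_{\sigma,y}$. This law has moments of all orders, so the preceding argument applies.

By (17), $\mathbb EL_T-L_t$ is the divergence between the two initial posteriors after convolution with $\mathcal N(0,I/(T-t))$. It tends to $D$ as $T\to\infty$. For $\lambda>0$, (18) therefore gives $\mathbb EU_T\to L_t+D$. Integrating (15), we obtain
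$$\mathbb E\int_0^\sigma\mathcal C_s(y_s)\frac{ds}{s}=L_t+D-U_t .$$
By (13), the right side is the asserted minimum.

Now let $\lambda=0$. Since $\nu$ is not supported on a hyperplane, $m^e$ lies in the interior of the convex hull of its support. Since $\nu\ll\mu$, it also lies in the interior of the convex hull of the support of $\mu$.

It follows that $z\mapsto\Phi^o_t(\theta+z)-\langle z,m^e\rangle$ is coercive and has positive definite Hessian. The maximizer of $F$ is therefore unique and smooth, and (13) and (15) remain valid.

It remains to justify the limits. For $T\ge t$, put
$$N_T=\mathbb E\Big[\log\frac{d\nu}{d\mu}(x_0)\,\Big|\,\mathcal F_T\Big].$$
The logarithm is integrable under $\nu$, and hence under the initial posterior. So $N$ is a uniformly integrable martingale. Bayes' rule shows that $N_T-L_T$ is the divergence between the two posteriors at time $T$. Nonnegativity of the left side of (13) then gives
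$$L_T\le U_T\le N_T .$$
Together with (12), this makes $U$ uniformly integrable over stopping times in any compact interval. The localization in Step 2 is thus justified. Finally, $\mathbb EL_T\to L_t+D=\mathbb EN_T$, so again $\mathbb EU_T\to L_t+D$. This proves (10). ∎

### C.4 Proof of Theorem 3

Run the observation process with $x_0\sim\mu$, and write $\bar\ell=\mathbb E_\mu\ell$. The bounded martingale $\mathbb E[\ell(x_0)\mid\mathcal F_t]$ equals $h_\sigma(\theta_t/t)$. Its differential is $\langle\sigma^2\nabla h_\sigma,dW_t\rangle$.

As $t\to\infty$ it tends to $\ell(x_0)$, because $\theta_t/t\to x_0$. As $t\to0$ it tends to $\bar\ell$ in $L^2$, by Pinsker's inequality and $I(x_0;\theta_t)\le t\,\mathbb E|x_0|^2/2$. Itô's isometry gives
$$\int_0^\infty\mathbb E_{p^o_\sigma}|\sigma\nabla h_\sigma|^2\,\frac{d\sigma}{\sigma}=\tfrac12\operatorname{Var}_\mu(\ell).\tag{19}$$

Apply Theorem 1 to $\nu_\varepsilon=(1+\varepsilon(\ell-\bar\ell))\mu$ for small $\varepsilon>0$. Its noisy density is $(1+\varepsilon(h_\sigma-\bar\ell))p^o_\sigma$, and
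$$\mathrm{KL}(\nu_\varepsilon\|\mu)=\tfrac12\varepsilon^2\operatorname{Var}_\mu(\ell)+O(\varepsilon^3).$$
At each $(\sigma,y)$, its guidance is $\varepsilon\sigma\nabla h_\sigma+O(\varepsilon^2)$. The inverse function theorem applied to (2) gives
$$v/\varepsilon\to(\lambda I+J^o_\sigma)^{-1}\sigma\nabla h_\sigma .$$

Drop $M_\sigma$ from (4), divide by $\varepsilon^2$, and use Fatou's lemma:
$$\lambda(1+\lambda)\int_0^\infty\mathbb E_{p^o_\sigma}\big|(\lambda I+J^o_\sigma)^{-1}\sigma\nabla h_\sigma\big|^2\frac{d\sigma}{\sigma}\le\tfrac12\operatorname{Var}_\mu(\ell).$$
For every vector $w$ and matrix $J\succeq0$,
$$|\Pi_{\le\tau}(J)w|\le(\lambda+\tau)\,|(\lambda I+J)^{-1}w| .$$
By (19), the theorem therefore holds with constant $(\lambda+\tau)^2/(\lambda(1+\lambda))$. At $\lambda=\tau/(1-2\tau)$, this constant equals $4\tau(1-\tau)$. ∎

### C.5 Proof of Theorem 4

**The upper bound.** We may assume that the divergence is finite. Differentiating (11) gives $\mathcal L(m^e-m^o)=-A^o(m^e-m^o)$. Since $|g_\sigma|^2=t|m^e-m^o|^2$,
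$$t\,\mathcal L|g_\sigma|^2=|g_\sigma|^2-2\langle g_\sigma,J^o_\sigma g_\sigma\rangle+\|J^e_\sigma-J^o_\sigma\|_F^2 .$$
Localizing as in Step 2 and using (1), we obtain
$$\int_{\sigma_1}^{\sigma_2}\mathbb E\|J^e_\sigma-J^o_\sigma\|_F^2\frac{d\sigma}{\sigma}\le\tfrac12\mathbb E|g_{\sigma_1}|^2+(2\Lambda-1)\,\mathrm{KL}(\nu\|\mu).$$
By (1), the first term on the right tends to zero along some sequence $\sigma_1\to0$. Letting $\sigma_2\to\infty$ completes the proof.

**The example.** For large $H$, put
$$\alpha=\tfrac12(\delta_{-H}+\delta_H),\qquad \beta=(1-w)\alpha+w\delta_0,\qquad w=H^{-1/2}e^{-H^2/2}.$$
Let $d=\lceil cH^2e^{H^2/2}\rceil$, where $c>0$ is a small absolute constant. Take
$$\nu=\alpha^{\otimes d},\qquad \mu=\tfrac12\big(\alpha^{\otimes d}+\beta^{\otimes d}\big).$$
All estimates below are uniform for $t\in[1,1+H^{-2}]$.

*Both components remain plausible.* Let $\varphi$ be the density of $\mathcal N(0,1/t)$. The noisy densities of one coordinate are
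$$q_\alpha(u)=\varphi(u)e^{-tH^2/2}\cosh(tHu),\qquad q_\beta=(1-w)q_\alpha+w\varphi .$$
Hence
$$\chi^2(q_\beta\|q_\alpha)\le w^2e^{tH^2/2}\int\frac{\varphi(u)\,du}{\cosh(tHu)}\le CH^{-2}e^{-H^2/2}.$$
Choose $c$ so that, for large $H$, the product divergence $(1+\chi^2)^d-1$ is at most $1/16$.

By Chebyshev's inequality, the product likelihood ratio is at least $1/2$ with $p^e_\sigma$-probability at least $3/4$. On this event, $\beta^{\otimes d}$ has posterior weight at least $1/3$ under $\mu$. Let $j_\alpha$ and $j_\beta$ be the scalar Jacobians. The law of total covariance gives
$$J^o_\sigma(y)\succeq\tfrac13\operatorname{diag}\big(j_\beta(y_i)\big),\qquad J^e_\sigma(y)=\operatorname{diag}\big(j_\alpha(y_i)\big).$$

*Many coordinates have different Jacobians.* Call coordinate $i$ *active* if
$$H^{5/4}\le\cosh(tHy_i)\le2H^{5/4}.$$
For an active coordinate,
$$j_\alpha(y_i)=\frac{tH^2}{\cosh^2(tHy_i)}\le2H^{-1/2}.$$
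Under $\beta$, the atom at zero has posterior weight $q\asymp H^{-7/4}$. Since $\operatorname{Var}(x)\ge\operatorname{Var}(|x|)$,
$$j_\beta(y_i)\ge tH^2q(1-q)\gtrsim H^{1/4}.$$

The active set consists of two intervals of length $\asymp H^{-1}$, at distance $O(\log H/H)$ from zero. On them, $q_\alpha\asymp e^{-H^2/2}H^{5/4}$. The number $R$ of active coordinates is thus binomial with mean $\asymp H^{9/4}$. For large $H$, it exceeds half its mean with probability at least $3/4$.

*The subspaces differ.* With probability at least $1/2$, both events occur. Let $S$ be the span of the active coordinates. For large $H$, the space $S$ lies in the range of $\Pi_{\le a}(J^e_\sigma)$, and $J^o_\sigma\succeq2bP_S$.

Take a unit vector $u\in S$ and put $u'=u-\Pi_{\ge b}(J^o_\sigma)u$. Then
$$b|u'|^2\ge\langle u',J^o_\sigma u'\rangle\ge2b\langle u',u\rangle^2=2b|u'|^4,$$
so $|u'|^2\le1/2$. Summing over an orthonormal basis of $S$ gives $\Delta_{a,b}\ge R/2$.

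Therefore $\mathbb E\Delta_{a,b}\gtrsim H^{9/4}$ on an interval of $\log\sigma$ of length $\asymp H^{-2}$. The integral is at least a constant times $H^{1/4}$, which exceeds $B$ for large $H$. ∎
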